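\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\GLERP}{\operatorname{GLERP}}
\newcommand{\GIDER}{\operatorname{GIDER}}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Geodesic Neville Interpolation at Equally Spaced Nodes:\\ A Short Proof of the GIDER Accuracy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

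\begin{document}

\maketitle

\begin{abstract}
This article gives a short proof of Leung's accuracy theorem for \(\GIDER_n\), the geodesic form of Neville's algorithm on the Grassmann manifold. The theorem says that a \(C^{n+1}\) curve, sampled at \(n+1\) equally spaced nodes with sufficiently small spacing \(h\), is reconstructed between the nodes with error \(\mathcal{O}(h^{n+1})\). We treat the position of the stencil as a continuous variable. The factor \(1/h\) in each Neville weight then turns a logarithm into a difference quotient in that variable. Each level of the recursion therefore costs one derivative in the stencil position and none in the evaluation time, and Rolle's theorem gives the error estimate. No Taylor expansion or comparison with the Euclidean algorithm is needed. The same induction shows that the recursion is well-defined for small \(h\).
\end{abstract}

\section{Introduction}

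Families of subspaces that depend on a parameter occur in reduced-order modeling and in data analysis, and they are often known only at a few parameter values. One way to interpolate them on the Grassmann manifold \(\Gr(r,m)\) is to run Neville's algorithm with geodesics in place of straight lines. Lin and Walker \cite{LinWalker} described an Aitken scheme of this kind on Riemannian manifolds, and Mosquera, El Hamidi, Hamdouni, and Falaize \cite{MosqueraEtAl} developed the Neville--Aitken scheme on the Grassmann manifold. Leung \cite{LeungGIDER} calls the geodesic step \(\GLERP\) and the resulting interpolant \(\GIDER_n\). The main result of that paper, \cite[Theorem~5.4]{LeungGIDER}, states that \(\GIDER_n\) has order \(n+1\) for \(C^{n+1}\) curves and equally spaced nodes, under a normal-neighborhood assumption.

The difficulty is that the Neville weights have slope of size \(1/h\), where \(h\) is the node spacing. The high derivatives of the interpolant might therefore grow as \(h\to0\). In \cite{LeungGIDER} this is addressed by expanding every intermediate curve in powers of \(h\). For the related spherical scheme SIDER of Fong and Leung \cite{FongLeung}, the analyses for arbitrary order use degree-filtered formal series, either in normal coordinates \cite{LeungSphere} or through the Baker--Campbell--Hausdorff formula \cite{LeungBCH}.

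The contribution of this article is a proof that uses no expansion. Let \(F_k(s,t)\) be the value at time \(t\) of the interpolant with nodes \(s,s+h,\ldots,s+kh\). The recursion can be written as
\[
    F_k(s,t)
    =
    \Exp_{F_{k-1}(s,t)}\left(
        \frac{t-s}{k}\cdot
        \frac{\Log_{F_{k-1}(s,t)}F_{k-1}(s+h,t)}{h}
    \right).
\]
The last fraction is a difference quotient in \(s\), so it is controlled, uniformly in \(h\), by one \(s\)-derivative of \(F_{k-1}\). The initial function \(F_0(s,t)=\gamma(s)\) has enough \(s\)-derivatives for \(n\) such steps, and no \(t\)-derivative is ever lost. Thus each \(t\)-derivative of \(F_n\) is bounded independently of \(h\). As in \cite{LeungGIDER}, the theorem then follows because the error vanishes at \(n+1\) nodes.

Section~\ref{sec:background} lists the standard geometric facts that we use. Section~\ref{sec:gider} sets up the recursion with a movable stencil, and Section~\ref{sec:accuracy} proves the theorem. Section~\ref{sec:comparison} relates the proof to earlier arguments, and Section~\ref{sec:conclusion} summarizes its scope.

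\section{Background}\label{sec:background}

\subsection{Geometry of the Grassmann Manifold}

Let \(1\le r<m\), and let \(\cV\) be the space of real symmetric \(m\times m\) matrices with the Frobenius norm \(\norm{\cdot}\). We identify each subspace with its orthogonal projector. Then \(\Gr(r,m)\) is a compact smooth submanifold of \(\cV\), its tangent vectors are elements of \(\cV\), and Grassmann-valued functions can be differentiated as \(\cV\)-valued functions. See \cite{Handbook} for this model and for the Grassmann facts below.

If \(\theta_1,\ldots,\theta_r\in[0,\pi/2]\) are the principal angles between \(P\) and \(Q\), then the canonical distance satisfies \(d_{\Gr}(P,Q)^2=\sum_j\theta_j^2\), while \(\norm{P-Q}^2=2\sum_j\sin^2\theta_j\). Since \(\theta\le\frac{\pi}{2}\sin\theta\) on \([0,\pi/2]\),
\begin{equation}\label{eq:distance}
    d_{\Gr}(P,Q)\le\frac{\pi}{2\sqrt2}\norm{P-Q}.
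\end{equation}

\subsection{Exponential and Logarithm Maps}

The map \((P,\Delta)\mapsto\Exp_P\Delta\) is smooth on the whole tangent bundle, which is a closed submanifold of \(\cV\times\cV\). The map \((P,Q)\mapsto\Log_PQ\) is uniquely defined and smooth for \(d_{\Gr}(P,Q)<\pi/2\), and \(\Log_PP=0\). By \eqref{eq:distance}, this domain contains the compact set of pairs of Grassmann points with \(\norm{P-Q}\le1\).

A vector-valued map on a closed subset of a Euclidean space extends smoothly to the whole space if it does so near each point of the subset \cite[Lemma~2.26]{Lee}. We may therefore fix \(C^\infty\) maps \(E,L:\cV\times\cV\to\cV\) such that, for \(P,Q\in\Gr(r,m)\),
\begin{equation}\label{eq:extensions}
    E(P,\Delta)=\Exp_P\Delta\quad\text{if }\Delta\in T_P\Gr(r,m),
    \qquad
    L(P,Q)=\Log_PQ\quad\text{if }\norm{P-Q}\le1.
\end{equation}

\section{Recursive GIDER Interpolation}\label{sec:gider}

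For \(d_{\Gr}(P,Q)<\pi/2\) and any \(\lambda\in\bR\), put
\[
    \GLERP(P,Q;\lambda)=\Exp_P(\lambda\Log_PQ).
\]
This equals \(P\) if \(\lambda=0\) or \(Q=P\), and it equals \(Q\) if \(\lambda=1\). From now on, fix an integer \(n\ge1\) and a curve \(\gamma:[a,b]\to\Gr(r,m)\), and let \(0<h<(b-a)/n\).

\begin{definition}[\(\GIDER_n\) with a movable stencil]\label{def:gider}
For \(k=0,\ldots,n\), define \(F_k\) on \([a,b-kh]\times[a,b]\) by
\begin{equation}\label{eq:recursion}
    F_0(s,t)=\gamma(s),
    \qquad
    F_k(s,t)=\GLERP\left(F_{k-1}(s,t),F_{k-1}(s+h,t);\frac{t-s}{kh}\right),
\end{equation}
provided that the \(\GLERP\) steps are defined. The dependence of \(F_k\) on \(h\) is left implicit. For nodes \(t_j=t_0+jh\in[a,b]\), \(j=0,\ldots,n\), set
\[
    \GIDER_n\bigl(\gamma(t_0),\ldots,\gamma(t_n);t\bigr)=F_n(t_0,t).
\]
\end{definition}

At \(s=t_j\), the weight in \eqref{eq:recursion} is \((t-t_j)/(t_{j+k}-t_j)\). Hence \(F_k(t_j,t)\) is exactly the entry \(\mathcal{I}_j^k(t)\) of the Neville table in \cite[Definition~4.1]{LeungGIDER}. The other values of \(s\) serve only in the analysis.

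\begin{prop}[Interpolation property]\label{prop:interpolation}
If \(F_k\) is defined, then \(F_k(s,s+ih)=\gamma(s+ih)\) for \(i=0,\ldots,k\).
\end{prop}

\begin{proof}
This is clear for \(k=0\). Let \(k\ge1\) and \(t=s+ih\). By induction, the first argument of \(\GLERP\) in \eqref{eq:recursion} is \(\gamma(t)\) if \(i<k\), and the second is \(\gamma(t)\) if \(i>0\). The weight \(i/k\) selects the first argument when \(i=0\) and the second when \(i=k\). For all other \(i\), both arguments are \(\gamma(t)\).
\end{proof}

\section{Accuracy of \texorpdfstring{\(\GIDER_n\)}{GIDERn}}\label{sec:accuracy}

Let \(f(s,t)\) be a vector-valued function on one of the rectangles in Definition~\ref{def:gider}, given for all \(h\) in some interval \((0,h_*]\). We write \(f\in\cB_p\) if \(f\) and all its partial derivatives with \emph{at most \(p\) differentiations in \(s\) and any number in \(t\)} exist and are continuous, and each of them is bounded independently of \(h\).

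We use the chain rule in the following form. If \(f\in\cB_p\) and \(\Phi\) is a fixed smooth map on the whole target space of \(f\), then \(\Phi(f)\in\cB_p\), with bounds that depend only on \(\Phi\) and the bounds for \(f\). Indeed, a derivative of \(\Phi(f)\) is a finite sum of terms \(D^j\Phi(f)[\partial^{\alpha_1}f,\ldots,\partial^{\alpha_j}f]\) in which the differentiations are shared among the factors, and \(D^j\Phi\) is bounded on bounded sets.

\begin{lemma}[One derivative per level]\label{lemma:levels}
If \(\gamma\in C^n\), then for each \(k=0,\ldots,n\) the function \(F_k\) is defined for all sufficiently small \(h\), and \(F_k\in\cB_{n-k}\).
\end{lemma}

\begin{proof}
The function \(F_0(s,t)=\gamma(s)\) does not depend on \(t\) or \(h\), so \(F_0\in\cB_n\). Let \(1\le k\le n\), and suppose that \(F=F_{k-1}\in\cB_{n-k+1}\). Since \(\partial_sF\) is bounded independently of \(h\), we have \(\norm{F(s+h,t)-F(s,t)}\le1\) throughout \([a,b-kh]\times[a,b]\) once \(h\) is small. Thus \(F_k\) is defined, and by \eqref{eq:extensions},
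\begin{equation}\label{eq:step}
    F_k=E\left(F,\frac{t-s}{k}\,W\right),
    \qquad
    W(s,t)=\frac1h\,L\bigl(F(s,t),F(s+h,t)\bigr).
\end{equation}
Because \(L(F,F)=0\), the fundamental theorem of calculus gives
\begin{equation}\label{eq:integral}
    W(s,t)=\int_0^1 D_2L\bigl(F(s,t),F(s+uh,t)\bigr)\,\partial_sF(s+uh,t)\,du,
\end{equation}
where \(D_2L\) is the derivative of \(L\) in its second argument. The integrand is a fixed smooth function of \(F(s,t)\), \(F(s+uh,t)\), and \(\partial_sF(s+uh,t)\). These three functions lie in \(\cB_{n-k}\), and their relevant derivatives are continuous in \((s,t,u)\) and bounded uniformly in \(u\). The chain rule and differentiation under the integral give \(W\in\cB_{n-k}\). By \eqref{eq:step}, \(F_k\) is a fixed smooth function of \(F\), \(t-s\), and \(W\), so \(F_k\in\cB_{n-k}\).
\end{proof}

\begin{thm}[Accuracy of \(\GIDER_n\)]\label{thm:accuracy}
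Let \(n\ge1\) and \(\gamma\in C^{n+1}([a,b];\Gr(r,m))\). There are constants \(h_0>0\) and \(C\), depending only on \(n\) and \(\gamma\), with the following property. Whenever \(0<h\le h_0\) and the nodes \(t_j=t_0+jh\), \(j=0,\ldots,n\), lie in \([a,b]\), the interpolant
\[
    \widehat\gamma_h(t)=\GIDER_n\bigl(\gamma(t_0),\ldots,\gamma(t_n);t\bigr)
\]
is well-defined and satisfies
\[
    d_{\Gr}\bigl(\gamma(t),\widehat\gamma_h(t)\bigr)\le Ch^{n+1},
    \qquad t\in[t_0,t_n].
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lemma:levels}, there is \(h_0>0\) such that \(F_n\) is defined for \(h\le h_0\) and lies in \(\cB_0\). The error \(e(t)=F_n(t_0,t)-\gamma(t)\) therefore satisfies \(\norm{e^{(n+1)}(t)}\le M\), with \(M\) independent of \(h\), \(t_0\), and \(t\).

Let \(v\in\cV\) be a unit vector, and put \(g=\langle v,e\rangle\). By Proposition~\ref{prop:interpolation}, \(g\) vanishes at \(t_0,\ldots,t_n\). By Rolle's theorem, each of \(g,g',\ldots,g^{(n)}\) has a zero in \([t_0,t_n]\). Integrating from these zeros gives
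\[
    \max_{[t_0,t_n]}|g^{(q)}|\le nh\max_{[t_0,t_n]}|g^{(q+1)}|,
    \qquad q=0,\ldots,n.
\]
Since \(|g^{(n+1)}|\le M\) and \(v\) is arbitrary,
\begin{equation}\label{eq:derivative_error}
    \norm{e^{(q)}(t)}\le M(nh)^{n+1-q},
    \qquad t\in[t_0,t_n],\quad q=0,\ldots,n.
\end{equation}
The case \(q=0\), combined with \eqref{eq:distance}, is the asserted bound.
\end{proof}

\begin{remark}[Projection-matrix and derivative errors]
The function \(e\) is the difference between the interpolated and exact projectors. Under the hypotheses of the theorem, \eqref{eq:derivative_error} thus shows that the projector is approximated with order \(n+1\) and its \(q\)-th derivative with order \(n+1-q\).
\end{remark}

\begin{remark}[Other compact manifolds]
The proof applies to any compact connected smooth Riemannian manifold without boundary. After a smooth embedding in a Euclidean space, \eqref{eq:distance} holds with some constant, and the logarithm is smooth near the diagonal. One replaces \(\pi/2\) by the injectivity radius and the threshold \(1\) in \eqref{eq:extensions} by a sufficiently small positive number.
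\end{remark}

\section{Comparison with Earlier Approaches}\label{sec:comparison}

The outer structure of the proof is that of \cite{LeungGIDER}. Proposition~\ref{prop:interpolation} is Proposition~4.4 there, with the same induction, and the final use of Rolle's theorem is the classical interpolation argument. Reducing a manifold error estimate to mesh-independent bounds on the derivatives of the interpolant is also an established strategy; see Grohs, Hardering, and Sander \cite{GHS} for geodesic finite elements and S\'eguin and Kressner \cite{SeguinKressner} for Hermite interpolation.

The difference lies in the derivative bound. In \cite[Lemma~5.2]{LeungGIDER}, \(\GLERP\) is split in a chart into an affine part and a remainder, and each intermediate curve is expanded in powers of \(h\) as a function of \(\sigma=(t-t_0)/h\). To obtain the bound in this way, one must know that for \(\ell\le n\) the coefficient of \(h^\ell\) is a polynomial in \(\sigma\) of degree at most \(\ell\). The induction that should supply this is only outlined there. It also starts from a Taylor remainder \(\mathcal{O}(h^{n+2})\), which a \(C^{n+1}\) curve need not have. The filtered series of \cite{LeungSphere,LeungBCH} keep track of these degrees for SIDER and sufficiently smooth spherical curves. Lemma~\ref{lemma:levels} avoids the degree count and uses only \(n\) derivatives of \(\gamma\). It also makes the separate admissibility estimate and the normal-neighborhood hypothesis \cite[Proposition~4.3 and Assumption~5.1]{LeungGIDER} unnecessary for the theorem.

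The closest precursor of \eqref{eq:step} is the observation in \cite{LeungBCH} that, in the formal series, powers of the weight are accompanied by differences of the two inputs. Formula \eqref{eq:integral} is the usual proof of Hadamard's lemma. Letting the stencil move is analogous to differentiating with respect to the base point in the textbook proof of Taylor's theorem. Indeed, in a vector space the limiting form of \eqref{eq:step} as \(h\to0\) is \(F_k=F_{k-1}+\frac{t-s}{k}\partial_sF_{k-1}\), which generates the Taylor polynomials of \(\gamma\) at \(s\).

\section{Conclusion}\label{sec:conclusion}

We have proved that \(\GIDER_n\) is well-defined and accurate of order \(n+1\) for \(C^{n+1}\) Grassmann-valued curves sampled at sufficiently close, equally spaced nodes. Beyond standard facts about the exponential and logarithm maps, the proof needs only the integral identity \eqref{eq:integral}, the chain rule, and Rolle's theorem. Equal spacing, which is also assumed in \cite{LeungGIDER}, enters because adjacent stencils must be translates of each other. We make no claim about nonuniform nodes.

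\end{document}
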